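# A Coding Theorem for High-Dimensional Distribution Generation through Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a ReLU network of given depth, size, and noise dimension can generate $d$ symbols of an arbitrary bounded stationary process or random field. With $k$ noise inputs, depth $L$, and $e^{rd}$ nonzero weights, the smallest per-symbol Wasserstein error converges, as $d\to\infty$, to $D(k\lfloor L/2\rfloor r)$. Here $D$ is the distortion-rate function of the source. For networks of width $e^{rd}$ the limit is $D(k(L-1)r)$. No smoothness, mixing, or ergodicity is assumed. The construction combines space-filling sawtooth maps with a decoupling of stationary sources based on Austin's measure decomposition. It follows that every such source can be generated from one scalar by networks of size $e^{o(d)}$, and that no prescribed subexponential size suffices for all sources. Finally, a generator with vanishing error can be learned from $e^{rd}$ independent samples, for every $r>0$.

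## 1. Introduction

Generative networks produce images and texts with a very large number $d$ of coordinates from a much smaller number $k$ of noise variables. A basic question is how much size and depth this takes, and which property of the data determines the answer.

Bailey and Telgarsky (2018) showed that sawtooth functions turn low-dimensional uniform noise into nearly uniform noise of higher dimension. They also obtained lower bounds by counting affine pieces. Perekrestenko, Müller, and Bölcskei (2020) extended the construction to histograms, using a number of weights exponential in $d$. They argued that one noise variable is as good as $d$ of them once the depth tends to infinity. Later work treats general measures (Perekrestenko et al., 2021; Yang et al., 2022), rectifiable measures (Riegler et al., 2024), and fixed recurrent layers (Huang et al., 2026).

These results are designed for fixed $d$ and small error. For images and text it is natural to fix the error per symbol and let $d$ grow. In this regime a table of $e^{rd}$ outputs achieves error $D(r)$, where $D$ is the distortion-rate function (Steinberg and Verdú, 1996). Storing a table as in Yang et al. (2022) gives error $D(r)$ with $e^{rd}$ weights, and $D(2r)$ with width $e^{rd}$. Adding a fixed number of layers or inputs improves neither guarantee. Sawtooth maps do much better for independent coordinates.

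We show that the full gain is available for every stationary source, and that it cannot be exceeded. **Depth and noise dimension multiply the coding rate.** The factor is $k\lfloor L/2\rfloor$ when weights are counted and $k(L-1)$ when width is counted.

The main obstacle is dependence. To reach this rate, a network must produce exponentially more outputs than it has weights. For general distributions this is impossible (Theorem 5.3). Cutting the source into independent blocks also fails, since a stationary source need not be close to any such product.

We proceed in two steps. First we show that, after a small Wasserstein perturbation, the blocks of any quantized stationary source are conditionally independent given a variable with only $e^{o(d)}$ values. Then we pass this variable through the network in the integer part of a scalar state, while sawtooth maps act on the fractional part.

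The first step rests on the method behind Austin's (2018) proof of the weak Pinsker conjecture. For ergodic sources it could also be deduced from his theorem. We give a short direct proof that does not need ergodicity.

Throughout, weights are arbitrary real numbers, and the computational cost of finding them is not considered.

### 1.1. Notation and Definitions

Logarithms are natural. We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy, $\mathrm{TV}$ for total variation distance, and $f\#\gamma$ for the pushforward of $\gamma$ under $f$. The total correlation of a discrete vector $Z$ is
$$\mathrm{TC}(Z)=\sum_iH(Z_i)-H(Z).$$
It equals the relative entropy of the law of $Z$ with respect to the product of its marginals.

**Definition 1.1.** A ReLU network of depth $L\ge2$ is a map
$$\Phi=A_L\circ\rho\circ A_{L-1}\circ\cdots\circ\rho\circ A_1,$$
where the $A_\ell$ are affine and $\rho(x)=\max(x,0)$ acts componentwise. Its *connectivity* is the number of nonzero matrix and bias entries. Its *width* is the largest layer dimension. We write $\mathcal N^L_{k,d}$ for the networks of depth $L$ from $\mathbb R^k$ to $\mathbb R^d$.

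**Definition 1.2.** A *source* is a stationary random field $X=(X_t)_{t\in\mathbb Z^m}$ with values in $[0,1]$. We put $Q_n=\{0,\dots,n-1\}^m$ and $d=n^m$, and denote the law of $X_{Q_n}$ by $\mu_n$.

Sequences correspond to $m=1$ and images to $m=2$. Fix $p\in[1,\infty)$ and let $\|x\|=(d^{-1}\sum_t|x_t|^p)^{1/p}$.

**Definition 1.3.** The per-symbol Wasserstein distance is
$$W_p(\mu,\nu)=\inf\big(\mathbb E\|Y-Y'\|^p\big)^{1/p},$$
where the infimum is over couplings of $Y\sim\mu$ and $Y'\sim\nu$. For laws on a product of finite sets, $W_H$ is the smallest expected fraction of coordinates in which a coupled pair differs.

We have $W_H\le\mathrm{TV}$ and $W_1\le W_p$. For laws on the unit cube, also $W_p^p\le W_1\le\mathrm{TV}$.

**Definition 1.4.** A *code of rate $R$* on $Q_n$ is a nonempty set $\mathcal C\subset[0,1]^{Q_n}$ with at most $e^{Rd}$ elements. Its *distortion* is
$$\Big(\mathbb E\min_{c\in\mathcal C}\|X_{Q_n}-c\|^p\Big)^{1/p}.$$
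The *distortion-rate function* $D(R)$ is the infimum of the distortion over all $n$ and all codes of rate $R$.

Rounding each coordinate shows that $D(R)\to0$ as $R\to\infty$. For ergodic processes, $D^p$ is Shannon's distortion-rate function for the loss $|x-y|^p$ (Gray, 2011).

## 2. Optimal approximation

We begin by recording that $D$ is continuous on $(0,\infty)$.

**Lemma 2.1.** For $0<R<R'$,
$$D(R')^p\le D(R)^p\le D(R')^p+1-R/R'.$$

*Proof.* The first inequality is immediate. For the second, take a code of rate $R'$ on $Q_a$ and tile $Q_{aj}$ by $j^m$ translates of $Q_a$. Use the code on $\lfloor j^mR/R'\rfloor$ tiles and output zero on the others. This is a code of rate $R$. Let $j\to\infty$. ∎

The proof of the main result uses Theorems 3.2, 4.2, and 4.3 below.

**Theorem 2.2.** Let $X$ be any source, let $k\ge1$, $L\ge2$, and $r>0$, and let $\gamma$ be any absolutely continuous probability distribution on $\mathbb R^k$. Then
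$$\lim_{n\to\infty}\ \inf_{\substack{\Phi\in\mathcal N^L_{k,d}\\ \text{connectivity}\,\le\, e^{rd}}}W_p(\Phi\#\gamma,\mu_n)=D\big(k\lfloor L/2\rfloor r\big) \tag{1}$$
and
$$\lim_{n\to\infty}\ \inf_{\substack{\Phi\in\mathcal N^L_{k,d}\\ \text{width}\,\le\, e^{rd}}}W_p(\Phi\#\gamma,\mu_n)=D\big(k(L-1)r\big). \tag{2}$$

*Proof.* Put $s=\lfloor L/2\rfloor$ for (1) and $s=L-1$ for (2).

*Lower bound.* Fix $\eta\in(0,1)$. By Theorem 3.2, every admissible network yields a code with at most $Ce^{ksrd}$ elements and distortion at most $W_p(\Phi\#\gamma,\mu_n)+\eta$. The constant $C$ does not depend on $n$. For large $n$, therefore,
$$W_p(\Phi\#\gamma,\mu_n)\ge D(ksr+\eta)-\eta.$$
Let $\eta\to0$ and apply Lemma 2.1.

*Upper bound.* Fix $0<R<ksr$ and $0<\delta<\min\{1,\,r-R/(ks)\}$. Choose a code $\mathcal C$ of rate $R$ on some $Q_a$ with distortion at most $D(R)+\delta$. Replace $X$ on every tile $at+Q_a$ by a nearest codeword, breaking ties by a fixed rule. This gives a stationary field with finite alphabet $\mathcal C$.

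Apply Theorem 4.2 to this field, and let $b$ be the resulting block length. Work on the largest cube $Q_{n'}\subset Q_n$ whose side is a multiple of $ab$, and output zero outside it. For large $n$ we obtain a random vector $Y\in[0,1]^d$ with
$$W_p(\operatorname{law}Y,\mu_n)\le D(R)+\delta+\delta^{1/p}+o(1).$$
Its blocks of side $ab$ are conditionally independent given a uniform variable with $N\le e^{\delta d}$ values.

Distribute these blocks as evenly as possible among $ks$ groups, and assign the constant coordinates to any group. Each group takes at most $B=O(e^{Rd/(ks)})$ values. Theorem 4.3 provides a network of depth $L$ that generates $Y$ with error at most $\delta$. Its connectivity in case (1), or its width in case (2), is
$$O(dNB)=O\big(d\,e^{(\delta+R/(ks))d}\big),$$
which is at most $e^{rd}$ for large $n$. Let $\delta\to0$, then let $R\uparrow ksr$, and apply Lemma 2.1. ∎

For an ergodic finite-alphabet process with entropy rate $h$, and $R>0$, we have $D(R)=0$ exactly when $R\ge h$. Such a process can therefore be generated with vanishing error by $e^{rd}$ weights if and only if
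$$k\lfloor L/2\rfloor\,r\ \ge\ h.$$

Theorem 2.2 also gives the exact cost of scalar noise. With $d$ independent uniform inputs, one hidden layer achieves vanishing error for every $r>0$, because any fixed number $k$ of the inputs may be used. With one input, the error is $D(\lfloor L/2\rfloor r)$. By Shannon's lower bound, this is positive at every finite depth whenever the source has finite differential entropy rate. In this regime the depth must indeed tend to infinity, as Perekrestenko et al. (2020) suggested.

**Corollary 2.3.** Every source can be generated from one uniform scalar, with error tending to zero, by networks of connectivity $e^{o(d)}$.

*Proof.* Apply (1) with $k=1$, $r=1/j$, and $L=2j^2$. The limiting error is $D(j)$. Let $j$ increase sufficiently slowly with $n$. ∎

## 3. ReLU networks and source codes

This section converts generative networks into codes. The factor $\lfloor L/2\rfloor$ arises because two consecutive layers with $M$ weights create only $O(M^k)$ regions, the same order as a single layer. For $k=1$, this phenomenon appears in Gribonval et al. (2022). For general $k$ we use a Bézout-type count, proved in Section 7.1.

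**Lemma 3.1.** Let $g_1,\dots,g_u$ be affine functions on $\mathbb R^k$, and let
$$f_i=\beta_i+\sum_{j\in S_i}c_{ij}\,\rho(g_j),\qquad i=1,\dots,v.$$
Put $T=u+\sum_i(1+|S_i|)$. As $x$ ranges over $\mathbb R^k$, the vector of indicators of $g_j(x)>0$ and $f_i(x)>0$ takes at most $(8k+4)^k(T+k+1)^k$ values.

**Theorem 3.2.** Let $\Phi\in\mathcal N^L_{k,d}$ have connectivity at most $M\ge1$ and width at most $w$. Put
$$P=\min\big\{(C_kM^k)^{\lfloor L/2\rfloor},\ (ew/k)^{k(L-1)}\big\},$$
where $C_k$ is a suitable constant depending only on $k$. For every input law $\gamma$ and every $\eta\in(0,1)$, there is a code with at most $1+(9/\eta)^kP$ elements and distortion at most $W_p(\Phi\#\gamma,\mu_n)+\eta$.

*Proof.* Once the activation pattern of the earlier layers is fixed, the preactivations in the next layer are affine functions on $\mathbb R^k$. One layer therefore multiplies the number of patterns by at most $\sum_{i\le k}\binom wi\le(ew/k)^k$.

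Alternatively, divide the $L-1$ hidden layers into $\lfloor L/2\rfloor$ consecutive groups of one or two layers. Neurons without incoming weights are constant and can be absorbed into biases. Lemma 3.1 then applies to each group with $T\le3M$.

There are thus at most $P$ patterns, and the range of $\Phi$ lies in at most $P$ affine subspaces of dimension at most $k$. In each subspace, choose a maximal $\eta$-separated set of points of norm at most $2$. Comparing volumes shows that it has at most $(9/\eta)^k$ elements. Let $\mathcal C$ consist of all these points and the origin.

For $x\in[0,1]^d$ and $y$ in the range of $\Phi$,
$$\min_{c\in\mathcal C}\|x-c\|\le\|x-y\|+\eta.$$
If $\|y\|\le2$, this follows from maximality. Otherwise $\|x-y\|>1\ge\|x\|$. Clipping the codewords to the unit cube preserves the inequality. Integrate it against any coupling. ∎

## 4. Generating stationary sources with ReLU networks

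We first decompose a distribution into concentrated components. The following lemma is a form of Austin's (2018) decomposition theorem. The removal of coordinates and the use of dual total correlation are his ideas. We replace his iterative splitting by a single minimization.

**Lemma 4.1.** Let $Z=(Z_1,\dots,Z_q)$ take finitely many values, and let $0<\varepsilon\le1/2$. There are a set $S\subset\{1,\dots,q\}$ with $|S|\ge(1-\varepsilon)q$ and a finite-valued random variable $\Theta$ such that
$$I(Z_S;\Theta)\le2\,\mathrm{TC}(Z)/\varepsilon$$
and every conditional law $\pi_\theta=\operatorname{law}(Z_S\mid\Theta=\theta)$ satisfies
$$W_H(\nu,\pi_\theta)\le\sqrt{\mathrm{KL}(\nu\|\pi_\theta)/|S|}\qquad\text{for all }\nu. \tag{3}$$

*Proof.* Start with $S=\{1,\dots,q\}$. While some $i\in S$ satisfies
$$I(Z_i;Z_{S\setminus i})>\mathrm{TC}(Z)/(\varepsilon q),$$
remove it. Each removal lowers $\mathrm{TC}(Z_S)$ by this mutual information, so there are at most $\varepsilon q$ removals. Let $\pi$ be the law of the remaining vector $Z_S$, and put $q'=|S|$.

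For a law $\sigma$ on these coordinates, let $\sigma_{-i}$ be its marginal without coordinate $i$, and define the dual total correlation
$$\mathrm{DTC}(\sigma)=H(\sigma)-\sum_{i\in S}\big(H(\sigma)-H(\sigma_{-i})\big).$$
The chain rule gives $\mathrm{DTC}\ge0$. Subadditivity of entropy and the stopping rule give
$$\mathrm{DTC}(\pi)\le\sum_{i\in S}I(Z_i;Z_{S\setminus i})\le\mathrm{TC}(Z)/\varepsilon.$$

Put $J=\mathrm{DTC}-H/2$. Among all finite mixtures $\pi=\sum_\theta\lambda_\theta\pi_\theta$ with positive weights, choose one minimizing $\sum_\theta\lambda_\theta J(\pi_\theta)$. A minimizer exists because the convex hull of the graph of the continuous function $J$ is compact. If $\Theta$ is the mixture label, then
$$-\tfrac12H(Z_S\mid\Theta)\le\sum_\theta\lambda_\theta J(\pi_\theta)\le J(\pi)=\mathrm{DTC}(\pi)-\tfrac12H(Z_S).$$
This proves the bound on $I(Z_S;\Theta)$.

Fix a component $\sigma=\pi_\theta$ and a law $\nu$ supported in the support of $\sigma$. For small $t>0$, the measure $\sigma_t=(\sigma-t\nu)/(1-t)$ is a probability law. Splitting the component cannot improve the minimizer, so
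$$J(\sigma)\le tJ(\nu)+(1-t)J(\sigma_t).$$
Among laws with the same support as $\sigma$, the function $J$ is differentiable. Letting $t\to0$ yields
$$J(\nu)-J(\sigma)-J'(\sigma)(\nu-\sigma)\ge0.$$
With $H$ in place of $J$, the left side equals $-\mathrm{KL}(\nu\|\sigma)$, and the same identity holds for marginals. Hence
$$\mathrm{KL}(\nu\|\sigma)\le2\sum_{i\in S}\big[\mathrm{KL}(\nu\|\sigma)-\mathrm{KL}(\nu_{-i}\|\sigma_{-i})\big]. \tag{4}$$
Each bracket is the $\nu$-average of the relative entropy between the conditional laws of coordinate $i$ given the others.

We finish with Herbst's argument and the duality of Bobkov and Götze (1999). Let $f$ change by at most $1/q'$ when one coordinate changes, and suppose $\mathbb E_\sigma f=0$. Put $\Lambda(t)=\log\mathbb E_\sigma e^{tf}$, and apply (4) to $\nu=e^{tf-\Lambda(t)}\sigma$.

The relative entropy of an exponential tilt with parameter $t$ is $\int_0^tu\operatorname{Var}_u(f)\,du$, where the variance is taken under the tilt with parameter $u$. Conditionally on all other coordinates, this variance is at most $1/(4q'^2)$. Each bracket is therefore at most $t^2/(8q'^2)$, and
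$$t\Lambda'(t)-\Lambda(t)\le t^2/(4q').$$
Integrating $(\Lambda/t)'$ gives $\Lambda(t)\le t^2/(4q')$. For an arbitrary law $\nu$, the entropy inequality now yields
$$\mathbb E_\nu f\le\frac{\mathrm{KL}(\nu\|\sigma)}t+\frac t{4q'}\qquad(t>0).$$
Optimizing over $t$ and applying Kantorovich duality proves (3). ∎

The next result says that, up to a small Wasserstein error, the blocks of a stationary field have negligible common information in the sense of Wyner (1975).

**Theorem 4.2.** Let $X$ be a stationary field on $\mathbb Z^m$ with a finite alphabet, and let $\delta\in(0,1)$. There is $b\in\mathbb N$ such that, for every sufficiently large multiple $n$ of $b$, there are a random variable $V$ and a field $\widetilde X$ on $Q_n$ over the same alphabet with the following properties.

1. $V$ is uniform on at most $e^{\delta n^m}$ values.
2. Given $V$, the restrictions of $\widetilde X$ to the cubes of side $b$ that tile $Q_n$ are independent.
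3. $W_H(\operatorname{law}\widetilde X,\operatorname{law}X_{Q_n})\le\delta$.

The proof, in Section 7.2, uses three scales $a$, $b$, and $n$. Lemma 4.1 is applied to a cube of side $b$ whose coordinates are cubes of side $a$. The resulting concentration constant per site depends on $a$ but not on $b$. We may then choose $b$ so large that the remaining dependence between blocks is negligible compared with this constant.

Conditional independence allows each input and each layer to work on its own part of the output.

**Theorem 4.3.** Let $\gamma$ be absolutely continuous on $\mathbb R^k$, let $s\ge1$, and let $\eta>0$. There is a constant $C=C(\gamma,k,s,\eta,p)$ with the following property.

Suppose the coordinates of a random vector $Y\in[0,1]^d$ form $ks$ groups, each taking at most $B$ values. Suppose these groups are conditionally independent given a variable $V$ uniform on $N$ values. Then there is a map $\Phi$ with $W_p(\Phi\#\gamma,\operatorname{law}Y)\le\eta$ that can be realized

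- with depth $s+1$ and width at most $CdNB$, and
- with either depth $2s$ or depth $2s+1$, and connectivity at most $CdNB$.

The construction is given in Section 7.3. Like that of Perekrestenko et al. (2020), it is built from localized sawtooth maps. Each map reads a group of symbols and rescales the unused randomness, as in arithmetic decoding.

## 5. Growing depth and learning

For weakly dependent sources, the width formula remains valid when depth and noise dimension grow with $d$. In particular, it then applies to networks of polynomial size. In this section the noise is uniform on $[0,1]^k$.

Call a source *almost block independent* if the following holds for every $\delta>0$ and all sufficiently large $b$. For every multiple $n$ of $b$, the law $\mu_n$ is within $\delta$, in $W_p$, of the product of its marginals on the tiles of side $b$. Finite-alphabet stationary codings of i.i.d. sequences have this property (Shields, 1979).

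**Theorem 5.1.** Let $X$ be almost block independent. Let $k,L,w$ depend on $n$, with $w\ge2d$, $w/k\to\infty$, and
$$\frac{k(L-1)\log(w/k)}d\to R\in(0,\infty).$$
Then the smallest error of networks in $\mathcal N^L_{k,d}$ of width at most $w$ converges to $D(R)$.

*Proof.* The hypotheses imply $k=o(d)$. The lower bound thus follows from Theorem 3.2 and Lemma 2.1.

For the upper bound, take a nearly optimal code of rate $R'<R$ on $Q_a$. Replace the source by independent blocks whose side $b$ is a large multiple of $a$, and quantize them with the code. Use the construction of Section 7.3 with $N=1$, starting the $j$th chain directly from the $j$th input.

Each stage has at most $2B$ breakpoints, so the width is at most $2kB+d$. We may take $B=\lfloor w/(4k)\rfloor$. Each of the $k(L-1)$ groups can then hold $\lfloor\log B/(R'b^m)\rfloor$ blocks. Together they hold $(R/R'-o(1))\,d/b^m$ blocks, which is enough. Let $R'\uparrow R$. ∎

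For general sources, no such extension is possible. To see this, we bound the number of essentially different laws that small networks generate. A *clipped* network has its outputs truncated to $[0,1]$. Clipping cannot increase the error for our targets.

**Lemma 5.2.** Let $M\ge2$ and $\eta\in(0,1)$. Consider the laws generated by clipped networks with $d$ outputs, connectivity at most $M$, depth at most $L$, and any input dimension. This family contains an $\eta$-net for $W_1$ whose cardinality has logarithm at most
$$C\,dM\min(L,M)\log(M+d)\log(2/\eta),$$
where $C$ is an absolute constant.

*Proof.* If a weight matrix vanishes, the network is constant and has a realization of depth two with no larger connectivity. We may therefore assume that the depth is at most $\min(L,M)$. After deleting unused neurons and padding, all layers but the last have $M$ neurons. There are at most $\exp(CM\log(M+d))$ choices of depth and of positions of the nonzero weights.

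Fix these choices and one output coordinate. The resulting function class has pseudodimension $v=O(M\min(L,M)\log M)$ (Bartlett et al., 2019), and clipping does not increase it. By Haussler (1995), a $[0,1]$-valued class of pseudodimension $v$ has an $L^1$ cover of radius $\eta/2$ with at most $e(v+1)(4e/\eta)^v$ elements, under any probability measure.

Take the product of these covers over the $d$ coordinates. Choose one network from each nonempty cell, and couple networks through their common input. ∎

**Theorem 5.3.** Let $m=1$.

(i) For every sequence $M_d=e^{o(d)}$ there is an ergodic binary source with the following property. For infinitely many $d$, every network of connectivity at most $M_d$ has error greater than $1/50$, whatever its depth and input dimension.

(ii) Let $0<r<h<\log2$ and fix $L$. For all large $d$ there is a distribution on at most $e^{hd}$ points of $\{0,1\}^d$ for which every network of depth $L$ and connectivity at most $e^{rd}$ has error at least $c(h)>0$, whatever its input dimension.

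The proof is in Section 7.4. Part (i) shows that Corollary 2.3 is sharp. Part (ii) shows that the gain in (1) can disappear when the targets are not the marginals of one stationary source.

We turn to learning. The empirical distribution of $\lfloor e^{rd}\rfloor$ samples is supported on a code of rate $r$, so its error is always at least $D(r)$. A generative network fitted to the same samples removes this error.

**Theorem 5.4.** For every $r>0$ there is a rule that maps $\lfloor e^{rd}\rfloor$ independent samples from $\mu_n$ to a ReLU network with one uniform input, such that the expected $W_p$ error tends to zero for every source. The rule does not depend on the source.

*Proof.* Apply Lemma 5.2 with $M=L=\lfloor e^{rd/3}\rfloor$ and $\eta=1/d$, restricting its proof to networks with one input. We obtain a net $\mathcal G$ with $\log|\mathcal G|=o(e^{rd})$. By Corollary 2.3, a nearest element $\nu^*\in\mathcal G$ satisfies $W_1(\nu^*,\mu_n)\to0$.

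We use minimum-distance selection, following Yatracos (1985). For each ordered pair $\nu,\nu'\in\mathcal G$, choose a function $f$ on the cube that is $1$-Lipschitz for the normalized $\ell^1$ norm and satisfies $\int f\,d(\nu-\nu')=W_1(\nu,\nu')$. Each such function has oscillation at most one. Let $\Delta(\nu)$ be the largest absolute difference, over the chosen functions, between $\int f\,d\nu$ and the sample mean of $f$.

Let $\widehat\nu$ minimize $\Delta$ on $\mathcal G$. Then $W_1(\widehat\nu,\nu^*)\le2\Delta(\nu^*)$, and hence
$$W_1(\widehat\nu,\mu_n)\le3W_1(\nu^*,\mu_n)+2\Delta(\mu_n).$$
Hoeffding's inequality gives
$$\mathbb E\Delta(\mu_n)\le\sqrt{\frac{\log(2|\mathcal G|^2)}{2\lfloor e^{rd}\rfloor}}\to0.$$
Finally, $W_p^p\le W_1$, and clipping is realized by $\rho(x)-\rho(x-1)$. ∎

## 6. Conclusion

At fixed depth and noise dimension, the size exponent needed to generate a stationary source depends on the source only through its distortion-rate function. Long-range dependence adds nothing to this exponent. For a weight budget, noise dimension and depth enter only through the product $k\lfloor L/2\rfloor$, so either can replace the other. Theorem 2.2 gives no rate of convergence, and Theorem 5.3 rules out any subexponential size bound common to all sources. It remains open how small the networks can be at typical block lengths, and whether the learning rule of Theorem 5.4 can be made computationally efficient.

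## 7. Omitted proofs

### 7.1. Proof of Lemma 3.1

*General position.* Choose a witness point for each pattern. Decrease all $\beta_i$ slightly, and then decrease the constant terms of the $g_j$ by a much smaller amount. The witnesses keep their patterns, and no function vanishes at a witness. Add $k+1$ functions to the list of $g_j$, defining a simplex $\Sigma$ that contains all witnesses in its interior.

For a set $P$ of indices, put
$$f_i^P=\beta_i+\sum_{j\in S_i\cap P}c_{ij}g_j.$$
The constant terms of the affine family $(g_j,f_i^P)_{j,i}$ are an invertible linear function of the $\beta_i$ and the constant terms of the $g_j$. If a subfamily has dependent gradients and a common zero, its constant terms satisfy a nontrivial linear equation.

After a small generic perturbation of the constants, therefore, every subfamily with a common zero has independent gradients, for every $P$. In particular, at most $k$ of the functions $g_j,f_i$ vanish at any point. Call a point of $\Sigma$ a *vertex* if exactly $k$ vanish there.

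The points sharing the strict signs of a witness form a bounded open polytope, whose closure contains a vertex. Each vertex belongs to at most $2^k$ such closures. It suffices to count vertices.

*Counting vertices.* Set $\deg g_j=1$ and $\deg f_i=1+|S_i|$. We claim that a set $\mathcal F$ of $k$ functions, $\ell$ of which are among the $f_i$, has at most
$$(4k+2)^\ell\prod_{\varphi\in\mathcal F}\deg\varphi \tag{5}$$
common zeros in $\Sigma$.

For $\ell=0$ there is at most one. For $\ell\ge1$, let $f$ have the largest degree among the $f_i$ in $\mathcal F$. Let $\mathcal H$ consist of those $g_j\notin\mathcal F$ that define $\Sigma$ or occur in some $f_i\in\mathcal F$. Then
$$|\mathcal H|\le(2k+1)\deg f.$$

Let $x\in\Sigma$ be a common zero of $\mathcal F$. No member of $\mathcal H$ vanishes at $x$. Let $K_x\subset\Sigma$ be the closed polytope on which the $g_j\in\mathcal F$ vanish and the members of $\mathcal H$ have, weakly, the same signs as at $x$.

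On $K_x$, the members of $\mathcal F$ agree with affine functions having independent gradients. Hence $x$ is their only common zero in $K_x$. The affine functions corresponding to $\mathcal F\setminus\{f\}$ vanish on a line through $x$. This line leaves $K_x$ at a point $y$ where some $g\in\mathcal H$ vanishes.

Thus $y$ is a common zero of $(\mathcal F\setminus\{f\})\cup\{g\}$. No other member of $\mathcal H$ vanishes at $y$, so $y$ lies in at most two of the polytopes $K_x$. By induction, the number of points $x$ is at most
$$2|\mathcal H|\,(4k+2)^{\ell-1}\prod_{\varphi\in\mathcal F\setminus\{f\}}\deg\varphi.$$
This proves (5). Summing over $\mathcal F$ gives at most $(4k+2)^k(T+k+1)^k$ vertices, and the lemma follows. ∎

### 7.2. Proof of Theorem 4.2

*Choice of scales.* Put $\varepsilon=\delta/4$, $h_j=H(X_{Q_j})/j^m$, and $h=\inf_jh_j$. Subadditivity gives $h_{ij}\le h_j$. We can therefore choose $a$, and then a multiple $b$ of $a$, such that
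$$h_a-h\le\frac{\delta\varepsilon^2}4,\qquad h_b-h\le\frac{\varepsilon^2}{2a^m}. \tag{6}$$

Regard $X_{Q_b}$ as a vector $Z$ whose $q=(b/a)^m$ coordinates are the contents of its tiles of side $a$. Then $\mathrm{TC}(Z)=b^m(h_a-h_b)$. Lemma 4.1 gives $S$, $\Theta$, and laws $\pi_\theta$ satisfying (3), with
$$I(Z_S;\Theta)\le\delta\varepsilon b^m/2. \tag{7}$$

*Decoupling the blocks.* Tile $Q_n$ by $\ell=(n/b)^m$ cubes with contents $Z^1,\dots,Z^\ell$, and put $Y^j=Z^j_S$. Given $Y=(Y^j)_j$, draw labels $\Theta_j$ independently, using the conditional law of $\Theta$ given $Z_S=Y^j$. Write $\boldsymbol\Theta=(\Theta_j)_j$. By stationarity, each pair $(Y^j,\Theta_j)$ has the law of $(Z_S,\Theta)$.

Since $H(\boldsymbol\Theta\mid Y)=\sum_jH(\Theta_j\mid Y^j)$, the chain rule gives
$$\begin{aligned}
\sum_j\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y^j\mid\boldsymbol\Theta,Y^{<j})\,\big\|\,\pi_{\Theta_j}\big)
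&=\sum_jH(Y^j\mid\Theta_j)-H(Y\mid\boldsymbol\Theta)\\
&=\mathrm{TC}(Y^1,\dots,Y^\ell)-\mathrm{TC}(\Theta_1,\dots,\Theta_\ell)\\
&\le\mathrm{TC}(Z^1,\dots,Z^\ell)\\
&=n^m(h_b-h_n).
\end{aligned}$$
The inequality uses data processing and the nonnegativity of total correlation.

We now couple sequentially, as in Marton (1996). Given $(\boldsymbol\Theta,Y^{<j})$, couple $Y^j$ optimally in $W_H$ with a variable $\widetilde Y^j\sim\pi_{\Theta_j}$, using fresh randomness at each step. Given $\boldsymbol\Theta$, the vector $\widetilde Y$ has law $\bigotimes_j\pi_{\Theta_j}$.

By (3), Jensen's inequality, and (6), the expected fraction of retained tiles of side $a$ on which $Y$ and $\widetilde Y$ differ is at most
$$\sqrt{\frac{n^m(h_b-h_n)}{\ell|S|}}\le\sqrt{2a^m(h_b-h)}\le\varepsilon.$$
Fill the discarded tiles with a fixed symbol. The resulting field is within $2\varepsilon$ of $X_{Q_n}$ in $W_H$. Moreover, conditional independence and (7) imply
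$$I(\boldsymbol\Theta;\widetilde Y)\le\sum_jI(\Theta_j;\widetilde Y^j)\le\delta\varepsilon n^m/2.$$

*Reducing the number of labels.* We use soft covering (Wyner, 1975; Han and Verdú, 1993). Write $P(y)$ and $P(y\mid\boldsymbol\theta)$ for the unconditional and conditional laws of $\widetilde Y$, and put
$$\iota(\boldsymbol\theta,y)=\log\frac{P(y\mid\boldsymbol\theta)}{P(y)},\qquad\tau=\frac{\delta n^m}2+\frac1\varepsilon.$$
Under the joint law, $\mathbb P(\iota<-t)\le e^{-t}$. Hence $\mathbb E\max(\iota,0)\le I(\boldsymbol\Theta;\widetilde Y)+1$, and Markov's inequality gives $\mathbb P(\iota>\tau)\le\varepsilon$.

Draw $N=\lceil e^\tau/\varepsilon^2\rceil$ independent copies $\boldsymbol\theta_v$ of $\boldsymbol\Theta$. For each $y$, the variable $P(y\mid\boldsymbol\Theta)\mathbf 1_{\{\iota(\boldsymbol\Theta,y)\le\tau\}}$ has second moment at most $e^\tau P(y)^2$. Treating this truncated part and the remainder separately,
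$$\mathbb E\sum_y\Big|\frac1N\sum_vP(y\mid\boldsymbol\theta_v)-P(y)\Big|\le\sqrt{e^\tau/N}+2\varepsilon\le3\varepsilon.$$

Fix labels attaining this bound, and let $V$ select one of them uniformly. Given $V=v$, draw the retained tiles from $P(\cdot\mid\boldsymbol\theta_v)$ and fill the others as before. The resulting field $\widetilde X$ has the required conditional independence. Its distance from $X_{Q_n}$ is at most $2\varepsilon+3\varepsilon/2<\delta$, and $N\le e^{\delta n^m}$ for large $n$. ∎

### 7.3. Proof of Theorem 4.3

*Sawtooth chains.* Let $V$ take values in $\{0,\dots,N-1\}$. Index the groups by $(j,i)$, with $1\le j\le k$ and $1\le i\le s$. For each group and each $v$, partition $[0,1)$ into at most $B$ half-open intervals. Their lengths are the nonzero probabilities of the group's values given $V=v$. If $[\alpha,\beta)$ corresponds to the value $y$, define
$$F_{j,i}(v+\xi)=\Big(y,\ v+\frac{\xi-\alpha}{\beta-\alpha}\Big),\qquad\xi\in[\alpha,\beta).$$
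We call the first component the output and the second the new state.

If $\xi$ is uniform, the output has the correct conditional law. The fractional part of the new state is again uniform and is independent of the output.

Suppose that $V,\xi_1,\dots,\xi_k$ are independent and uniform. Start chain $j$ at $V+\xi_j$ and apply $F_{j,1},\dots,F_{j,s}$ successively to its state. The $ks$ outputs then have exactly the law of $Y$.

*Sharing $V$ without an extra layer.* Write $\{\cdot\}$ for the fractional part. Let $\zeta\sim\gamma$ and $\theta\in(0,1/6)$. Choose $T_0$ so large that, for $u=T_0\zeta$, the vector $\{u\}$ is within $\theta$ of uniform in total variation. This is possible because the averages of a density over the cells of a fine grid converge to it in $L^1$.

Choose $K\ge1$ with $\mathbb P(\max_j|u_j|>K)\le\theta$, and an integer $T\ge K/\theta$. These constants do not depend on $d$, $N$, or $B$. Define linear functions of the input by
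$$z_1=Nu_1,\qquad z_j=Nu_1+u_j/T\quad(j\ge2),$$
and set
$$V=\lfloor z_1\rfloor\bmod N,\qquad\xi_j=\{Tz_j\}.$$

These variables depend only on $\{u\}$. We have $\xi_1=\{T\{Nu_1\}\}$ and $\xi_j=\{\xi_1+u_j\}$ for $j\ge2$. They are therefore independent and uniform when $\{u\}$ is uniform. Under the actual input law, the outputs of the chains are within $\theta$ of $Y$ in total variation.

Outside an event of probability at most $4\theta$, all $|u_j|\le K$ and $z_1$ has distance greater than $\theta$ from the integers. Then all the $z_j$ have the same integer part. The initial state of chain $j$ is consequently $G(z_j)$, where
$$G(z)=(\lfloor z\rfloor\bmod N)+\{Tz\},\qquad|z|\le KN+1.$$
The map $G$ has $O(N)$ affine pieces. Each of the maps $F_{j,1}\circ G,F_{j,2},\dots,F_{j,s}$ is thus a function of one real variable with $O(NB)$ affine pieces.

*Realization by a network.* Extend these maps by constants outside their intervals of definition, and replace every jump by linear interpolation over a short interval. The outputs stay in the unit cube and the states stay nonnegative.

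The arguments of the original maps have absolutely continuous laws, so they almost surely avoid the finitely many jump points. For sufficiently short interpolation intervals, the modification changes the result with probability at most $\theta$. The resulting map $\Phi$ satisfies
$$\mathrm{TV}(\Phi\#\gamma,\operatorname{law}Y)\le6\theta.$$
Choose $\theta$ with $6\theta\le\eta^p$.

Each modified map has the form $c+\sum_la_l\rho(z-t_l)$, with vector coefficients and one term per breakpoint. Use hidden layer $i$ for stage $i$ of all $k$ chains, adding at most $d$ neurons to copy earlier outputs. Merging consecutive affine maps gives depth $s+1$ and width $O(NB+d)$.

For the connectivity bound, insert between consecutive stages a hidden layer holding only the $k$ states and the outputs produced so far. These are nonnegative, so $\rho$ leaves them unchanged. Every weight matrix now has $O(dNB)$ nonzero entries, and the depth is $2s$. One further layer copying the outputs gives depth $2s+1$. ∎

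### 7.4. Proof of Theorem 5.3

It suffices to treat $W_1$ and clipped networks.

*Random periodic targets.* Fix binary words $w^0,w^1$ of length $b$. For $\xi\in\{0,1\}^N$, repeat the word $w^{\xi_1}\cdots w^{\xi_N}$ periodically and apply a uniform shift. This defines a stationary source. Let $\mu_\xi$ be the law of $d$ consecutive symbols.

Let $\xi,\xi'$ be independent and uniform, and suppose that
$$\mathbb E\,W_1(\mu_\xi,\mu_{\xi'})\ge4c. \tag{8}$$
The triangle inequality gives $\mathbb E\,W_1(\mu_\xi,\nu)\ge2c$ for every fixed $\nu$. Changing one bit of $\xi$ moves $\mu_\xi$ by at most $1/N$ in $W_1$. McDiarmid's inequality therefore gives
$$\mathbb P\big(W_1(\mu_\xi,\nu)\le c\big)\le e^{-2c^2N}.$$
If a family of laws has a $(c/2)$-net whose cardinality has logarithm $o(N)$, a union bound shows that some $\mu_\xi$ has distance at least $c/2$ from the whole family.

*Part (ii).* Take $b=1$, $w^0=0$, $w^1=1$, and $N=\lfloor e^{hd}\rfloor$. Choose $c\in(0,1/10)$ with $H_2(5c)<\log2-h$, where $H_2$ is binary entropy. A given window of $\xi$ lies within normalized Hamming distance $5c$ of some window of $\xi'$ with probability at most
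$$Ne^{d(H_2(5c)-\log2)}\to0.$$
Thus (8) holds for large $d$. Since $r<h$, Lemma 5.2 supplies the required net.

*Part (i).* We may assume that the $M_d$ are integers and at least two. Let $\mathcal P$ be the set of stationary binary laws with $1/3<\mathbb P(X_0=1)<2/3$, with the weak topology. It is an open subset of a compact metric space, hence a Baire space. Laws of periodic orbits are dense in it, and ergodic laws form a dense $G_\delta$ (Parthasarathy, 1961).

Let $\mathcal O_j\subset\mathcal P$ consist of the laws for which, at some $d\ge j$, the infimum of the error over networks of connectivity at most $M_d$ exceeds $1/50$. This infimum is continuous in the $d$-dimensional marginal, so $\mathcal O_j$ is open. We show that it is dense.

Take a nonempty open set $\mathcal U\subset\mathcal P$ and a periodic law in it, with period word $w$. If $w$ has a fraction $\alpha$ of ones, it differs from a random cyclic shift in an expected fraction $2\alpha(1-\alpha)\ge4/9$ of its positions. Choose a shift $w'$ attaining at least this fraction.

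Let $w^0,w^1$ be repetitions of $w,w'$ of a common length $b$. In any concatenation of these two words, the frequency of each fixed pattern differs from its frequency in the periodic law by $O(1/b)$. For a sufficiently large fixed $b$, all the sources constructed above therefore lie in $\mathcal U$.

Take $N=(dM_d)^3=e^{o(d)}$. A window of length $d$ contains at least $d/b-2$ complete words. They contribute independently to its Hamming distance from any fixed string, each with mean at least $2b/9$. By Hoeffding's inequality, the normalized distance is below $0.21$ with probability at most $e^{-c_bd}$, for some $c_b>0$ and all large $d$.

A union bound over the $Nb$ windows built from $\xi'$ gives (8) with $c=1/20$. The net in Lemma 5.2 has logarithmic size $O(dM_d^2\log(M_d+d))=o(N)$. For large $d$, some source in $\mathcal U$ thus forces error at least $1/40$.

Hence every $\mathcal O_j$ is dense. By Baire's theorem, $\bigcap_j\mathcal O_j$ contains an ergodic law. ∎

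## References

Austin, T. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*, 128, 2018.

Bailey, B. and Telgarsky, M. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

Bobkov, S. G. and Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163, 1999.

Gray, R. M. *Entropy and Information Theory*. Second edition, Springer, 2011.

Gribonval, R., Kutyniok, G., Nielsen, M., and Voigtlaender, F. Approximation spaces of deep neural networks. *Constructive Approximation*, 55, 2022.

Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.

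Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

Huang, L., Pang, L., Wang, T., and Lin, J. Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences. arXiv:2612.36284, 2026.

Marton, K. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, 24, 1996.

Parthasarathy, K. R. On the category of ergodic measures. *Illinois Journal of Mathematics*, 5, 1961.

Perekrestenko, D., Müller, S., and Bölcskei, H. Constructive universal high-dimensional distribution generation through deep ReLU networks. *ICML*, 2020. arXiv:2006.16664.

Perekrestenko, D., Eberhard, L., and Bölcskei, H. High-dimensional distribution generation through deep neural networks. *Partial Differential Equations and Applications*, 2, 2021.

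Riegler, E., Bühler, A., Pan, Y., and Bölcskei, H. Generating rectifiable measures through neural networks. arXiv:2412.05109, 2024.

Shields, P. C. Almost block independence. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 49, 1979.

Steinberg, Y. and Verdú, S. Simulation of random processes and rate-distortion theory. *IEEE Transactions on Information Theory*, 42, 1996.

Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

Yang, Y., Li, Z., and Wang, Y. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145, 2022.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.
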